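# Photon Bunching and Planted Biclique Recovery in Gaussian Boson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Massoulié and Towsley showed that the node weights of Gaussian Boson Sampling (GBS) barely separate a planted $K\times K$ biclique from the background when $K=o(\sqrt n)$. Their sampler discards every outcome with two or more photons in one mode. We ask what the discarded outcomes contain, and find that $\sqrt n$ is no barrier for them. With a centered encoding of the graph, conditioning on exactly $r$ photons in each occupied mode produces a sharp transition. For $r\ge3$, a single sample jumps onto the biclique at $K=a_r n^{2/(r+2)}$, with an explicit constant $a_r$. With the usual $0/1$ encoding, bunches of logarithmic size reveal every biclique with $K\ge C\log n$, and occur once in $\exp(O(\log^3 n))$ runs. We prove that this cost is optimal. For $K\le n^{1/2-\epsilon}$, any entrywise complex encoding and $O(\sqrt n)$ photons, a rule that reliably names a planted node from one photon pattern needs $\exp(\Omega(\log^3 n))$ runs. None of these results relies on a hardness conjecture.

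## I. Introduction

The *planted biclique problem* asks for a complete $K\times K$ subgraph hidden in a random bipartite graph with $n$ nodes per side. Exhaustive search solves it in time $\exp(O(\log^2 n))$ once $K\ge C\log n$. Polynomial-time methods, such as the spectral algorithm for planted cliques [1], are known only for $K=\Omega(\sqrt n)$.

*Gaussian Boson Sampling* [2] has been proposed as a tool for finding dense subgraphs [3]. Chen, Massoulié and Towsley [4] tested this proposal on planted bicliques through the *weight* of a node, which is proportional to its chance of appearing in a collision-free sample. Planting raises the weight by a fraction of order $K/n$, while the weight fluctuates by a fraction of order $n^{-1/2}$. Ranking nodes by weight therefore stops helping below $\sqrt n$. Later, improving on the quantum-inspired sampler of [5], Anand et al. [6] showed that the collision-free distribution of any graph can be sampled classically in polynomial time.

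Both results concern outcomes with at most one photon per mode. This suggests a question: *do the outcomes with collisions reveal smaller bicliques, and how rare must an outcome be to do so?* There are earlier hints. Gupt et al. [7] observed numerically that keeping collisions helps on a 30-node planted instance. Brádler et al. [8] grouped outcomes into orbits under relabeling and used photon counts averaged over an orbit as isomorphism invariants. We know of no recovery threshold for such orbits, and of no lower bound on the cost of selecting them.

Our analysis gives three results:

1. For the centered encoding and every fixed bunch size $r$, we determine the overlap between a sample and the biclique. For $r\ge3$ it jumps at $K\asymp n^{2/(r+2)}$, inside the conjectured hard regime. At edge density $1/2$, three-photon bunches cover more than 99% of the biclique once $K\ge2.88\,n^{2/5}$, provided $K=o(\sqrt n)$.

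2. The device of [4] itself finds bicliques of size $C\log n$ if one keeps a different class of outcomes. That class has probability $\exp(-O(\log^3 n))$.

3. In the hard regime, with $O(\sqrt n)$ photons, no choice of entrywise encoding, squeezing or outcome class improves the exponent 3. Recovery from a single selected outcome is thus quasi-polynomial, and slower than exhaustive search.

Section II sets up the model. Section III defines weights for bunched outcomes and states two lemmas. Section IV contains the main results, Section V discusses their scope, and Section VI concludes. Full proofs are in the appendices.

## II. Background and Problem Setup

### A. Planted Biclique Problem

Fix $p\in(0,1)$ and node sets $V,V'$ of size $n$. In the *null* graph, the edge indicators $\xi_{uv}$, for $u\in V$ and $v\in V'$, are independent $\mathrm{Ber}(p)$ variables. The *planted* graph is obtained by choosing uniform $K$-subsets $\mathcal A_0\subset V$ and $\mathcal B_0\subset V'$ and setting $\xi_{uv}=1$ on $\mathcal A_0\times\mathcal B_0$. Nodes outside these sets are *background* nodes. We also call the elements of $V$ rows and those of $V'$ columns.

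We write $\mathbb E_0$ and $\mathbb E$ for expectation in the null and planted models. "With high probability" (w.h.p.) refers to the planted graph as $n\to\infty$. Positive constants $C,c$ depend only on parameters declared fixed, and may change between lines. We write $(a)_b=a(a-1)\cdots(a-b+1)$.

### B. Gaussian Boson Sampling

An *encoding* is a pair $(z_0,z_1)\in\mathbb C^2\setminus\{(0,0)\}$. It turns the graph into the $n\times n$ matrix $X_{uv}=z_{\xi_{uv}}$. Reference [4] uses the *$0/1$ encoding* $(0,1)$. The *centered encoding* is $(-p/(1-p),\,1)$, whose null entries have mean zero and variance $\sigma^2=p/(1-p)$.

A *pattern* with $M$ photon pairs is a pair $(\mathbf s,\mathbf t)\in\mathbb N^V\times\mathbb N^{V'}$ with $\sum_u s_u=\sum_v t_v=M$. Let $X_{\mathbf s,\mathbf t}$ be the $M\times M$ matrix containing row $u$ of $X$ $s_u$ times and column $v$ $t_v$ times. We call these copies *slots*. Put $\mathbf s!=\prod_u s_u!$ and $\Gamma=XX^*$. At squeezing scale $\rho<1/\|X\|$, an ideal device outputs $(\mathbf s,\mathbf t)$ with probability [2, 9]

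$$
\det(I-\rho^2\Gamma)\,\rho^{2M}\,w(\mathbf s,\mathbf t),\qquad 
w(\mathbf s,\mathbf t)=\frac{|\operatorname{Per}X_{\mathbf s,\mathbf t}|^2}{\mathbf s!\,\mathbf t!}. \tag{1}
$$

Let $H_M$ be the sum of $w$ over patterns with $M$ pairs. Conditioned on $M$, the output law is $Q_M=w/H_M$, whatever the squeezing.

## III. Methodology

We first extend node weights to bunched outcomes and formalize recovery from one outcome. We then state the estimates on which the analysis rests.

### A. Definitions of Weights and Read-Outs

Let $\mathcal O(r,m)$ be the set of patterns with $m$ occupied modes on each side, each holding exactly $r$ photons. Such a pattern is determined by its *block* $(\mathcal A,\mathcal B)$ of occupied rows and columns. A *sample from $\mathcal O(r,m)$* is an output conditioned on this set. We define the weight

$$
W_{r,m}(u)=Q_{rm}\big(u\in\mathcal A\mid\mathcal O(r,m)\big).
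$$

For $r=1$ and the $0/1$ encoding, this is the weight of [4] up to normalization.

A *read-out* with $M$ pairs is a family of numbers $q(u\mid\mathbf s,\mathbf t)\ge0$, indexed by rows $u$ and patterns with $M$ pairs, such that $\sum_u q(u\mid \mathbf s,\mathbf t)\le1$. It must be invariant under relabeling $V$ and $V'$, and it does not depend on the graph. Invariance is automatic if the nodes are relabeled at random before each run.

> **Algorithm 1 (Recovery from one selected pattern).** Run the device. If the output has $M$ pairs, name row $u$ with probability $q(u\mid\mathbf s,\mathbf t)$. If no row is named, discard the output and repeat.

Let $\alpha$ be the probability under $Q_M$ that some row is named, and $\alpha_0$ the probability that a planted row is named. Both depend on the graph. Algorithm 1 is correct with probability $\alpha_0/\alpha$, and its expected number of runs is at least $1/\alpha$.

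### B. Key Technical Tools

The first lemma evaluates permanents with repeated rows and columns. For $d\ge0$, set

$$
\beta_d=\max_{0\le y\le1}\ \sum_{0\le j\le d/2}\frac{d!}{j!^2(d-2j)!}\Big(\frac y4\Big)^j(1-y)^{d/2-j},
\qquad \gamma_r=\sigma^{2r}(r!\,\beta_r)^2. \tag{2}
$$

Direct calculation gives $\beta_0=\beta_1=\beta_2=\beta_3=1$ and $\beta_4=15/13$.

**Lemma 1 (Second Moment with Repetitions).** *Fix $r\ge1$ and $p\le1/2$, and use the centered encoding. If a pattern with $M$ pairs has at most $r$ photons in each mode, then*

$$
\mathbb E_0(\operatorname{Per}X_{\mathbf s,\mathbf t})^2\le C(M+1)^C\,M!\,\sigma^{2M}\prod_u s_u!\,\beta_{s_u}\prod_v t_v!\,\beta_{t_v}.
$$

*For a pattern in $\mathcal O(r,m)$, the left side is also at least $c\,(m+1)^{-C}(rm)!\,\gamma_r^m$.*

The second lemma shows that bunching is rare for every encoding. Call a mode *heavy* if it holds at least three photons. Call a pattern *$L$-light* if its heavy modes, on both sides together, hold at most $L$ photons.

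**Lemma 2 (Probability of Bunching).** *Fix $p\in(0,1)$ and $\Lambda,\eta>0$. Let $K\le\sqrt n$ and $L=\eta^2\log^2 n$. W.h.p., for every encoding and every $1\le M\le\Lambda\sqrt n$,*

$$
Q_M(\text{the pattern is not $L$-light})\le\exp(-\eta^2\log^3 n/30).
$$

The lemmas are proved in Appendices A and B. We also use a standard consequence of hypercontractivity [10, Ch. 10]. A real polynomial $f$ of degree at most $d$ in independent $\mathrm{Ber}(p)$ variables satisfies

$$
\|f\|_2\le C_p^{\,d}\,\|f\|_1. \tag{3}
$$

## IV. Characterization of Bunched Samples

We begin with fixed bunch sizes, then let the bunch size grow, and finally bound the cost of all read-outs.

### A. Evaluation of the Overlap

**Theorem 3 (Overlap of a Bunched Sample).** *Fix $r\ge1$ and $p\le1/2$, and use the centered encoding. Let $K=o(n)$, $m=o(\sqrt n)$ and $k:=\min(K,m)\gg\log n$. Suppose that $k/K\to\kappa$, $k/m\to\nu$ and*

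$$
\theta_n:=\frac{r^r}{\gamma_r}\cdot\frac{K^2m^{2-r}k^{2r-2}}{n^2}\longrightarrow\theta\in[0,\infty].
$$

*For $0<\theta<\infty$, let $\mathcal X$ be the set of maximizers on $[0,1]$ of*

$$
\Phi_\theta(x)=\int_0^x\log\Big[\theta\,y^{2r-2}(1-\kappa y)^2(1-\nu y)^{2-r}\Big]\,dy. \tag{4}
$$

*Put $\mathcal X=\{0\}$ if $\theta=0$, and $\mathcal X=\{1\}$ if $\theta=\infty$. For every $\delta>0$ there is $c>0$ such that w.h.p. the following holds. With probability at least $1-e^{-ck}$, a sample from $\mathcal O(r,m)$ has both $|\mathcal A\cap\mathcal A_0|/k$ and $|\mathcal B\cap\mathcal B_0|/k$ within $\delta$ of a common point of $\mathcal X$.*

The full proof is in Appendix C.

*Proof Sketch.* A planted block with $h$ nodes per side has squared permanent $(rh)!^2$. In a background block the signs cancel, and Lemma 1 leaves only one factorial. Against this gain stands the larger number of background blocks, and (4) records the balance. Blocks whose planted slots are not mostly matched to each other contribute little. Inequality (3) shows that the dominant contribution is close to its mean. $\square$

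**Corollary 4 (Thresholds).** *Under the hypotheses of Theorem 3:*

*(a) For $r=1$, the overlap is $o(k)$ if $\lim K^2m/(\sigma^2n^2)\le1$. Otherwise it is a positive fraction of $k$.*

*(b) Let $r\ge3$ and $m=K\sim a\,n^{2/(r+2)}$. The overlap is $o(K)$ if $a<a_r$, and at least $(x_r-o(1))K$ if $a>a_r$. For $r\ge4$,*

$$
x_r=1,\qquad a_r=e\,(\gamma_r/r^r)^{1/(r+2)}.
$$

*For $r=3$, $x_3=0.993\ldots$ is the positive root of $1-x=e^{-5x}$, and $a_3=\big(\gamma_3e^{5x_3}/(27x_3^4)\big)^{1/5}$.*

*(c) If $r\ge2$ and $K=o(n^{2/(r+2)})$, the overlap is $o(k)$ for every admissible $m$.*

*Proof.* For $r=1$, $\Phi_\theta$ is strictly concave and $\Phi_\theta'(0)=\log\theta$. This gives (a).

In (b), $\kappa=\nu=1$ and $\theta=r^ra^{r+2}/\gamma_r$. For $r\ge4$, $\Phi_\theta$ is strictly convex, with $\Phi_\theta(0)=0$ and $\Phi_\theta(1)=\log\theta-(r+2)$. For $r=3$,

$$
x\Phi_\theta'(x)-\Phi_\theta(x)=5x+\log(1-x),
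$$

so $\Phi_\theta(x)/x$ is largest at $x_3$, where it equals $\log[\theta x_3^4e^{-5x_3}]$. If this value is negative, then $\mathcal X=\{0\}$. If it is positive, then $\Phi_\theta(x)<\Phi_\theta(x_3)$ for all $x<x_3$.

For (c), note that $\theta_n\le CK^{r+2}/n^2$ both when $m\le K$ and when $m\ge K$. $\square$

**Remark 5.** At $p=1/2$, the thresholds for $r=3$ and $r=4$ are $2.875\ldots\times n^{2/5}$ and $3.26\ldots\times n^{1/3}$. For $r\ge4$ and $m=K$ above the threshold, the weights $W_{r,K}$ sum to $K$ over $V$ and to $(1-o(1))K$ over $\mathcal A_0$. The set $\{u:W_{r,K}(u)>1/2\}$ therefore differs from $\mathcal A_0$ in $o(K)$ nodes. Ranking by weight, which fails in the setting of [4], succeeds here far below $\sqrt n$.

### B. Evaluation of the Cost of Post-Selection

The sets $\mathcal O(r,m)$ in Corollary 4(b) involve polynomially many bunched photons. Fewer and larger bunches are much cheaper, and they need no centering.

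**Proposition 6 (Logarithmic Bunches).** *Fix $p\in(0,1)$ and use the $0/1$ encoding. There is a constant $C$ such that the following holds for $r=m=\lceil C\log n\rceil\le K$. W.h.p., a sample from $\mathcal O(r,m)$ satisfies $\mathcal A\subset\mathcal A_0$ and $\mathcal B\subset\mathcal B_0$ with probability $1-o(1)$. At $\rho=1/(2n)$, each run lands in $\mathcal O(r,m)$ with probability at least $\frac34(2n)^{-2m^2}$.*

The proof is in Appendix D. The next theorem shows that nothing substantially cheaper exists.

**Theorem 7 (Cost of Any Read-Out).** *Fix $p\in(0,1)$ and $\epsilon,\delta,\Lambda>0$. There is $c>0$ with the following property. Let $K\le n^{1/2-\epsilon}$ and $1\le M\le\Lambda\sqrt n$. For any encoding and any read-out with $M$ pairs, both allowed to depend on $n$, w.h.p.*

$$
\alpha_0\le n^{\delta}\,\frac Kn\,\alpha+\exp(-c\log^3 n). \tag{5}
$$

A blind guess has $\alpha_0=(K/n)\alpha$. So (5) says that, outside an event of probability $\exp(-c\log^3n)$, a pattern improves on guessing by at most a factor $n^\delta$. The full proof is in Appendix E.

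*Proof Sketch.* Take $L=\eta^2\log^2n$ with $\eta$ small. Lemma 2 disposes of patterns that are not $L$-light. For a light pattern, the permanent has degree at most two in every row and column except the heavy ones, whose total degree is at most $L$. Planting one more node then gains a factor of about $e^{C\sqrt L}=n^{C\eta}$, which does not pay for the probability that the pattern meets it. A variance bound transfers this comparison from averages to a typical graph. $\square$

### C. Consequences for Planted Biclique Recovery

**Corollary 8.** *Let $C\log n\le K\le n^{1/2-\epsilon}$. Consider instances of Algorithm 1 with $O(\sqrt n)$ photons that are w.h.p. correct with probability at least $1/2$. Optimized over encodings, squeezing and read-outs, the expected number of runs is w.h.p. $\exp(\Theta(\log^3 n))$.*

*Proof.* For the upper bound, accept the patterns of Proposition 6 and name a uniform occupied row. For the lower bound, take $\delta=1/4$ in (5). If $\alpha_0\ge\alpha/2$, then $\alpha\le4\exp(-c\log^3n)$ for large $n$. $\square$

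## V. Discussion

*Scope of the Results.* Theorem 3 and Proposition 6 do not give an efficient algorithm, since they condition on rare events. Theorem 7 concerns decisions made from one pattern. It does not cover algorithms that pool many patterns or inspect the graph, and it allows at most $O(\sqrt n)$ photons, the range used in [4]. The restriction $p\le1/2$ in Theorem 3 makes all moments of an entry nonnegative, and we have not removed it.

*Sampling from an Orbit.* Collision-free GBS on a graph has a polynomial-time classical sampler [6]. Suppose the same were true for $\mathcal O(r,m)$ with the parameters of Proposition 6. The sampler would then return a $C\log n\times C\log n$ sub-biclique of the planted biclique. Under the planted biclique conjecture no such sampler exists, even though the matrix is nonnegative. By Theorem 3, the same reasoning applies to three-photon bunches with the centered encoding and $m=K=\lfloor n^{0.45}\rfloor$.

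*Permanents with Repeated Rows and Columns.* For standard complex Gaussian entries, the second moment is exactly $M!\,\mathbf s!\,\mathbf t!$ [9]. Lemma 1 shows that centered Bernoulli entries give the same growth on $\mathcal O(r,m)$, after scaling by $\sigma$, exactly when $r\le3$. Indeed, the sum in (2) has derivative $d(d-3)/4$ at $y=0$, so $\beta_r>1$ for all $r\ge4$. The Gaussian decoupling in Appendix A is taken from work on permanents without repetitions; see Facchi et al. [11] and the references there. The scale $\log^2n$ in Lemma 2 is the familiar degree threshold for polynomial tests of planted clique [12].

## VI. Conclusion

The failure of GBS node weights below $\sqrt n$ depends on which outcomes are kept. Conditioning on $r$-photon bunches moves the threshold to $n^{2/(r+2)}$ for the centered encoding, and logarithmic bunches reach bicliques of size $C\log n$ for the $0/1$ encoding. The difficulty reappears as the rarity of these outcomes. In the hard regime, the best single-pattern rule with $O(\sqrt n)$ photons needs $\exp(\Theta(\log^3n))$ runs. The constant in this exponent, and the effect of larger photon numbers, remain open.

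## Appendix A: Proof of Lemma 1

Write $N(\mathbf s,\mathbf t)=\mathbb E_0(\operatorname{Per}X_{\mathbf s,\mathbf t})^2$.

### Step 1: Upper bound.

We use the identity

$$
\sum_{\mathbf s,\mathbf t}\operatorname{Per}(X_{\mathbf s,\mathbf t})\frac{x^{\mathbf s}y^{\mathbf t}}{\mathbf s!\,\mathbf t!}=\exp\Big(\sum_{u,v}X_{uv}x_uy_v\Big). \tag{A1}
$$

Let $\mathsf c_q$ be the cumulants of $X_{uv}/\sigma$, so that $\mathsf c_1=0$ and $\mathsf c_2=1$. Multiply two copies of (A1) and take expectations. Then $N/(\sigma^{2M}\mathbf s!^2\mathbf t!^2)$ is the coefficient of $x^{\mathbf s}x'^{\mathbf s}y^{\mathbf t}y'^{\mathbf t}$ in

$$
\exp\Big(\sum_{a,b}\frac{\mathsf c_{a+b}}{a!\,b!}\sum_u x_u^ax_u'^b\sum_v y_v^ay_v'^b\Big).
$$

It suffices to keep the $D=O(1)$ pairs with $a+b\ge2$ and $a,b\le\max(r,2)$.

Choose complex numbers with $\omega_{ab}^2=\mathsf c_{a+b}/(a!b!)$, and let $g=(g_{ab})$ be independent standard complex Gaussians. For one such variable, $e^{\omega^2ST}=\mathbb E\,e^{\omega gS+\omega\bar gT}$. Hence

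$$
N=\sigma^{2M}\mathbf s!^2\mathbf t!^2\;\mathbb E_g\prod_u\phi_{s_u}(g)\prod_v\phi_{t_v}(\bar g),
\qquad
\phi_d(g)=[x^dx'^d]\exp\Big(\sum_{a,b}\omega_{ab}g_{ab}x^ax'^b\Big). \tag{A2}
$$

Split $g$ into $g'=(g_{11},g_{20},g_{02})$ and the remaining coordinates $g''$. The part of $\phi_d$ involving only $g'$ is

$$
\sum_j\frac{(g_{20}g_{02}/2)^j\,g_{11}^{d-2j}}{j!^2(d-2j)!}.
$$

Since $2|g_{20}g_{02}|\le|g_{20}|^2+|g_{02}|^2$, its modulus is at most $\beta_d|g'|^d/d!$.

There are no other monomials when $d\le1$. When $d\ge2$, each other monomial contains a coordinate of $g''$ and has degree at most $d-1$. Their sum is therefore at most $C|g''|(|g|^2+1)^{d/2-1}$ in modulus. For $d\ge2$ and $B\ge1$,

$$
(|g|^2+B)^{d/2}\ge|g'|^d+2\sqrt B\,|g''|\,(|g|^2+1)^{d/2-1}.
$$

A large constant $B$ thus gives $|\phi_d(g)|\le(\beta_d/d!)(|g|^2+B)^{d/2}$ for all $d\le r$. Finally,

$$
\mathbb E(|g|^2+B)^M=M!\sum_{i=0}^M\frac{B^i}{i!}\binom{M-i+D-1}{D-1}\le e^B(M+1)^{D}M!.
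$$

Substituting into (A2) proves the upper bound.

### Step 2: Lower bound.

Let the pattern lie in $\mathcal O(r,m)$, so $M=rm$. Since $N>0$, we may assume that $m$ is large. By (A1),

$$
N=r!^{4m}\sum_{E,E'}\frac{\mathbb E_0\prod_{u,v}X_{uv}^{E_{uv}+E'_{uv}}}{\prod_{u,v} E_{uv}!\,E'_{uv}!},
$$

where $E,E'$ are nonnegative integer $m\times m$ matrices with all margins $r$. As $p\le1/2$, every moment of $X_{uv}$ is nonnegative. We may therefore keep only the terms with every $E_{uv}+E'_{uv}\in\{0,2\}$.

Such a term is a simple $r$-regular bipartite graph with edges colored $(1,1)$, $(2,0)$ or $(0,2)$. Each node has a *type* $j$, meaning $j$ edges of each of the last two colors and $r-2j$ of the first. If $a$ edges have color $(2,0)$, the term equals $\sigma^{2M}4^{-a}$.

Let $y$ attain the maximum in (2) for $d=r$, and let $q_j$ be the $j$th summand divided by $\beta_r$. Choose integers $m_j=q_jm+O(1)$ summing to $m$, with $m_j=0$ whenever $q_j=0$. Take $m_j$ nodes of type $j$ on each side, so $a=\sum_j jm_j$. Match half-edges uniformly within each color, and let $\pi$ be the probability that no two edges are parallel. Counting matchings gives

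$$
N\ge\sigma^{2M}r!^{4m}4^{-a}\,\pi\,a!^2(M-2a)!\,\Big[m!\prod_j\frac{(j!^2(r-2j)!)^{-m_j}}{m_j!}\Big]^2. \tag{A3}
$$

By Stirling's formula, $m!\prod_j q_j^{m_j}/m_j!\ge m^{-C}$. So the bracket is at least

$$
m^{-C}(\beta_r/r!)^m(y/4)^{-a}(1-y)^{-(M/2-a)},
$$

with the convention $0^0=1$. A multinomial probability is at most one, so $a!^2(M-2a)!\ge M!\,(y/2)^{2a}(1-y)^{M-2a}$. The powers of $y/2$ and $1-y$ cancel in (A3), leaving $N\ge\pi\,m^{-C}M!\,\gamma_r^m$.

It remains to show $\pi\ge m^{-C}$. Each color has either no edges or at least $cm$ edges. The expected number of parallel pairs is therefore $O(1)$, and at least half of all matchings have at most $C$ such pairs. Given a repeated edge $uv$, choose an edge $u'v'$ of the same color with $u'$ not adjacent to $v$ and $v'$ not adjacent to $u$. Only $2r^2$ edges are excluded. Switching to $uv'$ and $u'v$ lowers the number of parallel pairs. After at most $C$ switches the graph is simple, and each simple matching arises from at most $(M^2+1)^C$ matchings. This proves the claim. $\square$

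## Appendix B: Proof of Lemma 2

### Step 1: Factorial moments.

The Cauchy–Binet formula for permanents gives $\sum_{\mathbf t}|\operatorname{Per}X_{\mathbf s,\mathbf t}|^2/\mathbf t!=\operatorname{Per}\Gamma_{\mathbf s,\mathbf s}$. MacMahon's master theorem states that, for any square matrix $T$,

$$
\sum_{\mathbf s}\operatorname{Per}(T_{\mathbf s,\mathbf s})\,x^{\mathbf s}/\mathbf s!=\det(I-\operatorname{diag}(x)T)^{-1}.
$$

In particular, $H(\lambda):=\sum_M H_M\lambda^M=\det(I-\lambda\Gamma)^{-1}$.

Put $x_u=\lambda(1+y_u)$ and $T(\lambda)=\sum_{l\ge1}\lambda^l\Gamma^l$. Then

$$
I-\operatorname{diag}(x)\Gamma=(I-\operatorname{diag}(y)T(\lambda))(I-\lambda\Gamma).
$$

Applying the master theorem on both sides and comparing coefficients of $\lambda^My^{\mathbf d}$ yields

$$
H_M\,\mathbb E_{Q_M}\prod_u(s_u)_{d_u}=[\lambda^M]\,H(\lambda)\operatorname{Per}T(\lambda)_{\mathbf d,\mathbf d}.
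$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$, and set $R=\max(\lambda_1,\operatorname{tr}\Gamma/M)$. The number $H_a$ is the complete homogeneous symmetric polynomial of degree $a$ in these eigenvalues. Hence $H_a\ge\lambda_1H_{a-1}$, and Newton's identity gives $aH_a\ge(\operatorname{tr}\Gamma)H_{a-1}$. So $H_{M-l}\le R^{-l}H_M$ for $l\le M$. The entries of the positive semidefinite matrix $\Gamma^l$ are bounded in modulus by its largest diagonal entry. With $d=\sum_ud_u$, we obtain

$$
\mathbb E_{Q_M}\prod_u(s_u)_{d_u}\le d!\,\vartheta^{d},\qquad\vartheta=\sum_{l=1}^MR^{-l}\max_u(\Gamma^l)_{uu}. \tag{B1}
$$

### Step 2: Show that $\vartheta=O(n^{-1/2})$.

Rescale so that $\max(|z_0|,|z_1|)=1$. Write $X=\mu J+\zeta Y$, where $J$ is the all-ones matrix, $Y=\xi-pJ$ and $|\zeta|\le2$. W.h.p. the following hold:

- $\|Y\|\le C\sqrt n$. This is standard for the null graph [13, Thm. 4.4.5], and planting adds at most $K$.
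- All row and column sums of $Y$ have modulus at most $n^{3/4}$.
- Edges and non-edges each number at least $cn^2$.

Then $\Gamma_{uu}\le n$ and $R\ge cn^{3/2}$. Since $J$ has rank one, $\lambda_2\le Cn\le R/2$.

If $\lambda_1\le R/2$, the bound $(\Gamma^l)_{uu}\le n\lambda_1^{l-1}$ gives $\vartheta\le2n/R$, as required.

Otherwise $\lambda_1\ge cn^{3/2}$. Let $\varphi,\psi$ be top left and right unit singular vectors of $X$. From $\sqrt{\lambda_1}\,\psi=X^*\varphi$ we get $\psi=a\mathbf 1+\psi'$, with $\|\psi'\|\le Cn^{-1/4}$ and $|a|\le Cn^{-1/2}$. Also $|\mu|n\le\|X\|+2\|Y\|\le C\sqrt{\lambda_1}$. Therefore

$$
\sqrt{\lambda_1}\,|\varphi_u|=|(X\psi)_u|\le|\mu|\sqrt n+2|a|\,n^{3/4}+2\sqrt n\,\|\psi'\|\le C\sqrt{\lambda_1/n}.
$$

It follows that $(\Gamma^l)_{uu}\le C\lambda_1^l/n+n\lambda_2^{l-1}$. So $\vartheta\le CM/n+2n/R=O(n^{-1/2})$.

### Step 3: Count triples of photons.

If a pattern is not $L$-light, the heavy modes on one side hold more than $L/2$ photons. A heavy mode with $s$ photons contains at least $s/5$ disjoint triples. That side thus contains $q=\lceil L/10\rceil$ disjoint triples, each inside one mode.

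Sum (B1) over the $n^q$ choices of modes for these triples, and treat columns in the same way. For large $n$, the probability is at most

$$
2n^q(3q)!\,\vartheta^{3q}\le2\,(Cq^3n^{-1/2})^q\le n^{-q/3}\le\exp(-\eta^2\log^3n/30).\qquad\square
$$

## Appendix C: Proof of Theorem 3

Fix $\mathcal A_0,\mathcal B_0$, and put $M=rm$. For a block $(\mathcal A,\mathcal B)$, let $P$ be the permanent of its pattern in $\mathcal O(r,m)$. Let $Z_{ij}$ be the sum of $P^2$ over blocks with $i$ planted rows and $j$ planted columns. A sample has overlaps $(i,j)$ with probability proportional to $Z_{ij}$. Since $k\gg\log n$, factors $n^{O(1)}$ are $e^{o(k)}$.

### Step 1: Identify the rate function.

For $0\le h\le k$, define

$$
F(h)=\binom Kh^2\binom{n-K}{m-h}^2(rh)!^2\,(M-rh)!\,\gamma_r^{m-h},\qquad F^*=\max_hF(h).
$$

Stirling's formula gives $(rl)!=r^{rl}\,l!^r\,n^{O(1)}$ for $l\le m$. As $K,m=o(n)$, uniformly in $h$,

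$$
\frac{F(h)}{F(0)}=\Big(\frac{r^r}{\gamma_rn^2}\Big)^h(K)_h^2\,(m)_h^{2-r}\,h!^{2r-2}\,e^{o(k)}.
$$

With $x=h/k$, a second use of Stirling's formula shows that this equals

$$
\exp\big(k\,[x\log\theta_n+\Phi_1(x)+o(1)]\big).
$$

The function $\Phi_1$ is continuous on $[0,1]$. Hence, for any $\theta\in[0,\infty]$ and $\delta>0$, there is $c>0$ such that for large $n$,

$$
\operatorname{dist}(h/k,\mathcal X)\ge\delta/2\quad\Longrightarrow\quad F(h)\le e^{-ck}F^*. \tag{C1}
$$

### Step 2: Bound the total weight from below.

Let $h$ maximize $F$, and take a block with overlaps $(h,h)$. Expand $\mathbb EP^2$ over pairs of bijections between slots. All terms are nonnegative. Keep those in which both bijections match planted slots to planted slots. Lemma 1 then gives $\mathbb EZ_{hh}\ge n^{-C}F^*$.

Now draw two such blocks independently and uniformly, with permanents $P,P'$. Let $I,J$ be their common *background* rows and columns. Every random entry shared by the blocks lies in a row of $I$ or a column of $J$.

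Given the shared entries, $P^2$ and $P'^2$ are independent. Their conditional means are nonnegative polynomials of degree at most $2r(|I|+|J|)$. By Cauchy–Schwarz and (3),

$$
\mathbb E[P^2P'^2]\le C^{|I|+|J|}(\mathbb EP^2)^2.
$$

The sizes $|I|,|J|$ are independent hypergeometric variables, and the mean of $C^{|I|}$ is at most $\exp(Cm^2/(n-K))=1+o(1)$. Thus $\mathbb EZ_{hh}^2=(1+o(1))(\mathbb EZ_{hh})^2$. By Chebyshev's inequality, w.h.p.

$$
\sum_{i,j}Z_{ij}\ge e^{-o(k)}F^*. \tag{C2}
$$

### Step 3: Bound each overlap from above.

Take a block with overlaps $(i,j)$. Let $X^0$ be $X$ with the planted entries replaced by zero. Classify bijections by the sets $U,U'$ of planted row slots and planted column slots that are matched to each other. This gives

$$
P=\sum_\ell\ell!\sum_{|U|=|U'|=\ell}\operatorname{Per}X^0_{\mathbf s(U),\mathbf t(U')},
$$

where $\mathbf s(U),\mathbf t(U')$ count the remaining slots. By nonnegativity of moments, each permanent on the right has second moment at most $N(\mathbf s(U),\mathbf t(U'))$.

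Put $h=\lfloor\ell/r\rfloor$, $d_1=ri-\ell$ and $d_2=rj-\ell$. The remaining pattern has $m-i\le m-h$ background rows and at most $d_1$ occupied planted rows, and similarly for columns. Lemma 1 gives

$$
N(\mathbf s(U),\mathbf t(U'))\le n^C(M-rh)!\,\gamma_r^{m-h}\,C^{d_1+d_2}.
$$

By the triangle inequality in $L^2$,

$$
\mathbb EP^2\le n^C\max_\ell\ (rh)!^2(M-rh)!\,\gamma_r^{m-h}\binom{ri}{d_1}^2\binom{rj}{d_2}^2C^{d_1+d_2}.
$$

Let $b=i-h$ and $\varepsilon_n=\max(K,m)/n=o(1)$, so that $Km/n=\varepsilon_nk$. We have $d_1\le rb$. For $b\ge1$,

$$
\binom{ri}{d_1}\le\Big(\frac{ek}b\Big)^{rb},\qquad
\binom Ki\binom{n-K}{m-i}\le\binom Kh\binom{n-K}{m-h}\frac{(2\varepsilon_nk)^b}{b!}.
$$

The same bounds hold for columns. Multiplying by the number of blocks, we obtain

$$
\mathbb EZ_{ij}\le n^C\max_{h\le\min(i,j)}F(h)\,\Psi(i-h)\,\Psi(j-h), \tag{C3}
$$

where $\Psi(0)=1$ and $\Psi(b)=[C\varepsilon_n(k/b)^{2r+1}]^b$ for $b\ge1$. Uniformly in $b$, we have $\log\Psi(b)\le Ck\,\varepsilon_n^{1/(2r+1)}=o(k)$. Uniformly in $b\ge\delta k/2$, we have $k^{-1}\log\Psi(b)\to-\infty$.

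### Step 4: Combine the bounds.

Suppose no point of $\mathcal X$ is within $\delta$ of both $i/k$ and $j/k$. Then every $h\le\min(i,j)$ satisfies either $\operatorname{dist}(h/k,\mathcal X)\ge\delta/2$ or $\max(i,j)-h\ge\delta k/2$. By (C1) and (C3), $\mathbb EZ_{ij}\le e^{-ck}F^*$. Sum over the at most $(k+1)^2$ such pairs, apply Markov's inequality, and compare with (C2). $\square$

## Appendix D: Proof of Proposition 6

Here $r=m$ and $M=m^2$. For a block with permanent $P$, let $\bar P=P/M!\le1$. Each of the $\binom Km^2$ blocks inside the biclique has $\bar P=1$.

Brégman's theorem [14] states that a $0/1$ matrix with row sums $d_i$ has permanent at most $\prod_if(d_i)$, where $f(d)=(d!)^{1/d}$ and $f(0)=0$. If row $u$ has $d_u$ neighbors in the block, this gives

$$
\bar P\le\prod_{u\in\mathcal A}\big(f(rd_u)/f(M)\big)^r.
$$

Every factor is at most one, because $f$ is increasing.

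For background rows, the $d_u$ are independent $\mathrm{Bin}(m,p)$ variables. Put $\bar p=(1+p)/2$. By Hoeffding's inequality, $d_u>\bar pm$ has probability at most $e^{-(1-p)^2m/2}$. If $d_u\le\bar pm$, Stirling's formula bounds the factor by $(\bar p+o(1))^m$. So each background factor has mean at most $e^{-c_pm}$ for some $c_p>0$. The same argument applies to columns.

Choose $C=6/c_p$. A block with $a$ background rows and $b$ background columns then has

$$
\mathbb E\bar P^2\le\mathbb E\bar P\le n^{-6\max(a,b)}\le n^{-3(a+b)}.
$$

Since $\binom K{m-a}\le m^a\binom Km$, there are at most $n^{2(a+b)}\binom Km^2$ such blocks. The blocks with $(a,b)\ne(0,0)$ therefore have total expected weight $O(1/n)\binom Km^2$. Markov's inequality proves the first claim.

For the second claim, a block inside the biclique has $w=(M!/r!^m)^2\ge1$. At $\rho=1/(2n)$, we have $\det(I-\rho^2\Gamma)\ge1-\rho^2\operatorname{tr}\Gamma\ge3/4$. Now apply (1). $\square$

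## Appendix E: Proof of Theorem 7

Let $L=\eta^2\log^2n$, with $\eta>0$ to be chosen. Put $\chi_{uv}=(\xi_{uv}-p)/\sqrt{p(1-p)}$, and $\chi_F=\prod_{uv\in F}\chi_{uv}$ for a set $F$ of entries. The $\chi_F$ form an orthonormal basis in the null model. In Steps 1 and 2, $C$ depends only on $p$.

Partition the triples $(\mathbf s,\mathbf t,u)$ into orbits $o$ under relabeling. The read-out has a constant value $q_o$ on each orbit. For an orbit of $L$-light patterns, define:

- $\mu_o=\mathbb E_0\,w(\mathbf s,\mathbf t)$, which is positive and constant on $o$;
- $\bar w_o$, the average of $w(\mathbf s,\mathbf t)$ over $o$;
- $\bar w_o^{\,0}$, the average of $w(\mathbf s,\mathbf t)\,\mathbb I_{u\in\mathcal A_0}$ over $o$.

With $a_o=q_o|o|$, and with sums taken over light orbits,

$$
H_M\alpha\ge\sum_oa_o\bar w_o,\qquad H_M\alpha_0\le\sum_oa_o\bar w_o^{\,0}+H_M\,Q_M(\text{not $L$-light}). \tag{E1}
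$$

### Step 1: Bound the gain from planting.

Fix a triple in $o$. Let $I,J$ be its occupied planted rows and columns, of sizes $i,j$. Expand

$$
P=\operatorname{Per}X_{\mathbf s,\mathbf t}=\sum_{F\subset I\times J}\chi_FP_F,
$$

where $P_F$ depends only on the other entries. Only *admissible* sets $F$ occur, meaning those with at most $s_{u'}$ entries in each row $u'$ and at most $t_v$ in each column $v$. Planting sets $\chi_F=\tau^{|F|}$, where $\tau^2=(1-p)/p$. By Cauchy–Schwarz and Parseval,

$$
\mathbb E\big[|P|^2\mid\mathcal A_0,\mathcal B_0\big]\le\Big(\sum_{F\text{ admissible}}\tau^{2|F|}\Big)\,\mathbb E_0|P|^2. \tag{E2}
$$

Split $F$ into the entries that touch a heavy mode and the rest.

The rest form a bipartite graph of maximum degree two. This graph has at most $i+j$ edges and is a union of two matchings. There are at most $2^{i+j}\min(i,j)!$ matchings in $I\times J$. So this part contributes a factor of at most $C^{i+j}\,i!\,j!$ to the sum in (E2).

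At most $L$ entries touch a heavy mode. For $0<x\le1$, their contribution is at most

$$
\sum_{f\le L}\binom{ij}f\tau^{2f}\le x^{-L}e^{x\tau^2ij}.
$$

Taking $x=\min(1,\sqrt{L/(ij)})$ bounds this by $\exp((1+\tau^2)\sqrt{Lij})\le n^{C\eta(i+j)}$.

Altogether, the sum in (E2) is at most $i!\,j!\,y^{i+j}$, where $y=Cn^{C\eta}\ge1$. Choose $\eta$ so small that $yKM/n\le1/2$ and $16y\le n^{\delta/2}$ for large $n$. This is possible because $KM/n\le\Lambda n^{-\epsilon}$.

The probability that $|J|=j$ is at most $(KM/n)^j/j!$. Given $u\in\mathcal A_0$, the same bound holds for the size of $I\setminus\{u\}$, independently of $J$. Hence

$$
\mathbb E\bar w_o^{\,0}\le\frac Kn\,\mu_o\cdot y\sum_{l\ge0}(l+1)2^{-l}\cdot\sum_{j\ge0}2^{-j}=8y\,\frac Kn\,\mu_o. \tag{E3}
$$

### Step 2: Show that orbit averages concentrate in the null model.

For a fixed pattern of $o$, write $w/\mu_o=\sum_F\hat w(F)\chi_F$. Let $v_1(F)$ and $v_2(F)$ count the rows and columns met by $F$.

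The coefficient of $\chi_F$ in $\bar w_o/\mu_o$ is the mean of $\hat w(gF)$ over a uniform relabeling $g$. The term $\hat w(gF)$ vanishes unless $g$ sends all nodes of $F$ to occupied modes. This has probability at most $(M/n)^{v_1(F)+v_2(F)}$.

Put $a=\Lambda/\sqrt n$ and $b=a\sqrt{\log n}$. Cauchy–Schwarz gives

$$
\operatorname{Var}_0(\bar w_o/\mu_o)\le\sum_{F\ne\emptyset}\hat w(F)^2a^{v_1(F)+v_2(F)}\le\frac S{\sqrt{\log n}},
\qquad S=\sum_F\hat w(F)^2a^{v_1(F)}b^{v_2(F)}.
$$

We show that $S=O(1)$. Let $I$ now contain each occupied row independently with probability $a$, and $J$ each occupied column independently with probability $b$. Then $S$ is the mean of $\|f_{I,J}\|_2^2$, where $f_{I,J}=\mathbb E_0[w/\mu_o\mid\xi_{I\times J}]$ is nonnegative and has mean one.

Let $i_1,j_1$ count the non-heavy modes in $I,J$, and $i_2,j_2$ the heavy ones. A set $F$ with $\hat w(F)\neq0$ has at most $2s_u$ entries in row $u$ and at most $2t_v$ in column $v$. So the degree of $f_{I,J}$ is at most $4i_1$ if $i_2=0$. In general it is at most

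$$
4i_1+4j_1+\min(i_2j_2,2L)\le4i_1+4j_1+\sqrt L\,(i_2+j_2).
$$

By (3),

$$
\|f_{I,J}\|_2^2\le C^{i_1}\Big(1+\mathbb I_{i_2\ge1}\,C^{j_1}\,n^{C\eta(i_2+j_2)}\Big).
$$

The four counts are independent binomial variables. There are at most $M$ non-heavy and at most $L$ heavy occupied modes per side. Therefore

$$
S\le e^{CMa}\Big(1+e^{CMb}\,\big(e^{La\,n^{C\eta}}-1\big)\,e^{Lb\,n^{C\eta}}\Big).
$$

Here $Ma\le\Lambda^2$ and $e^{CMb}=n^{o(1)}$, while $La$ and $Lb$ are $n^{-1/2+o(1)}$. Decreasing $\eta$ so that $C\eta<1/4$ gives $S=O(1)$, uniformly in $o$ and in the encoding.

### Step 3: Conclude in the planted model.

Couple the planted graph with the null graph from which it is built. A pattern with no occupied row in $\mathcal A_0$ has the same weight in both. The other patterns contribute at most $(KM/n)\mu_o=o(\mu_o)$ in expectation to the null average. Together with Step 2, this gives, uniformly in $o$,

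$$
\mathbb E(\mu_o-\bar w_o)_+=o(\mu_o).
$$

The coefficients $a_o\ge0$ do not depend on the graph. Markov's inequality, applied to this bound and to (E3), shows that w.h.p.

$$
\sum_oa_o\bar w_o\ge\frac12\sum_oa_o\mu_o,\qquad
\sum_oa_o\bar w_o^{\,0}\le8y\,n^{\delta/2}\frac Kn\sum_oa_o\mu_o.
$$

Since $16y\le n^{\delta/2}$, inequality (E1) and Lemma 2 yield (5) with $c=\eta^2/30$. $\square$
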